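# HOMOLOGICAL CONVERGENCE OF SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define convergence notions for closed, possibly nonconvex, subsets of $\mathbb R^n$ that are preserved under products, and also under intersections and inverse images subject to a qualification on the limit alone. For amenable limits we determine exactly which families of sequences admit such a calculus, and we list all the maximal calculi for convergence along an ultrafilter.

**Keywords:** set convergence, intersections, constraint qualification, amenable sets, local homology, Morava $K$-theory.

The feasible set of an optimization problem is usually assembled from simpler sets by products, intersections and inverse images, and it is the pieces that one approximates. For convex sets this causes little trouble. By results going back to Mosco [11] and to McLinden and Bergstrom [9], $C^\nu\to C$ and $D^\nu\to D$ imply $C^\nu\cap D^\nu\to C\cap D$ as soon as $C$ and $D$ cannot be separated [16, 4.32]. That hypothesis concerns only the limits.

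Without convexity the rule fails, since two transversal lines can be made disjoint by cutting an arbitrarily small gap in one of them. Rockafellar and Wets [15] proposed to recover the calculus by strengthening the notion of convergence. Their cosmic convergence deals with images and sums, where the obstruction lies at infinity. Intersections, also on their list, were left untreated. The positive results known to us impose uniform regularity on the approximating sets, as in Penot [12] and Ivanov [8]; Royset [17, §3] comments on how little is available in general.

We show that the missing ingredient is homological. For a homology theory $K$ with field coefficients we define *$K$-convergence* of arbitrary closed sets. It implies set convergence, and agrees with it for convex sets. It is preserved under products, and under inverse images and intersections that are transversal in the limit. If the limits are amenable, the usual normal cone qualification suffices, and $K$-convergence cannot be weakened: a convergent sequence is $K$-convergent exactly when its qualified intersections with all $K$-convergent sequences converge (3.7).

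Different theories $K$ give incompatible calculi, so one must ask for all of them. Our main theorem (5.6) answers this question for amenable limits, with no assumption on the approximating sets beyond closedness. Along an ultrafilter, the maximal calculi come from rational homology, from the Morava $K$-theories, and from certain filters of primes and exponents that we call *scales*. For ordinary sequences this yields a necessary and sufficient condition for a family to belong to a calculus. The scales include homology modulo $p$, but they also account for sequences that belong to a calculus without being $K$-convergent for any $K$ (5.7).

Detecting a closed set by the cycles that link it is Alexandroff's idea [1]. The conflict between coefficient fields in products is due to Pontryagin [13], and it underlies the theory of unstable intersections of compacta [6]. Mertens [10] used homological essentiality to define stable equilibria. The deep results we rely on are the nilpotence and periodicity theorems of Devinatz, Hopkins and Smith [5], [7]. The closest classification we know is Balmer's [2], of the homological residue fields of finite spectra; scales have no counterpart there.

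Sections 1 and 2 develop the calculus for general closed sets, and section 3 treats amenable limits. Scales are introduced in section 4, and the classification is proved in section 5.

## 1. SET CONVERGENCE AND LOCAL HOMOLOGY

The sets $C,D,C^\nu,D^\nu$ are always closed and may be empty. Limits in $\nu$ are taken along either the Fréchet filter on $\mathbb N$ (*ordinary* convergence) or a free ultrafilter. "Eventually" means for all $\nu$ in some member of the filter. By the criterion of Choquet [4], $C^\nu\to C$ amounts to two conditions:

(H) every open set that meets $C$ eventually meets $C^\nu$;

(M) every compact set that misses $C$ eventually misses $C^\nu$.

Ordinary convergence is the same as convergence along every free ultrafilter. For mappings, $F^\nu\to F$ means that they are continuous and converge uniformly on compact sets.

A *field theory* is singular homology with coefficients in $\mathbb Q$ or $\mathbb F_p$, or a Morava $K$-theory $K(p,h)$ with $p$ prime and $1\le h<\infty$. The latter has coefficient ring $\mathbb F_p[v,v^{-1}]$, where $v$ has degree $2p^h-2$; see [14]. All graded modules over these coefficient rings are free. Field theories satisfy the usual axioms other than the dimension axiom, have compact supports, and have a Künneth isomorphism for products of open pairs. We also use integral homology $H_*$ and stable homotopy $\pi^s_*$, which have compact supports and cross products.

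For $V$ open, put
$$K_*(V|C):=K_*(V,V\setminus C).$$
If $V\subset W$, the image of $\alpha\in K_*(V|C)$ in $K_*(W|C)$ is written $\alpha_W$.

**1.1. Lemma.** *Let $K$ be a field theory and $O\subset\mathbb R^n$ an open set meeting $C$. There are $x\in C$ and an open set $W$ with $x\in W\subset O$ such that $K_*(V|C)\to K_*(W|C)$ is nonzero for every open neighborhood $V\subset W$ of $x$.*

**Proof.** Call a compact set $B$ negligible if every open $W\supset B$ contains an open $V\supset B$ for which this map is zero. If the lemma fails, every point of $O$ is negligible. We show, by induction on its dimension, that every closed coordinate box $B=B'\times[a,b]\subset O$ is then negligible.

Let $W\supset B$ be open. The slices $B'\times\{t\}$ are negligible. We can therefore cut $B$ into consecutive slabs $B_j$ having neighborhoods $W_j\subset W$ for which $K_*(W_j|C)\to K_*(W|C)$ is zero, with $W_j\cap W_l=\emptyset$ when $|j-l|>1$. As $B_j\cap B_{j+1}$ is a slice, sufficiently small neighborhoods $V_j\subset W_j$ of the slabs make the maps
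$$K_*(V_j\cap V_{j+1}|C)\to K_*(W_j\cap W_{j+1}|C)$$
zero. Apply the Mayer–Vietoris sequence to the unions over odd and over even $j$. The image in $K_*(\bigcup W_j|C)$ of a class in $K_*(\bigcup V_j|C)$ has zero boundary. It thus comes from $\bigoplus K_*(W_j|C)$, and vanishes in $K_*(W|C)$. This completes the induction.

By compact supports, $K_*(U|C)=0$ for every open box $U\subset O$. Mayer–Vietoris extends this to finite unions of boxes, and compact supports to all open $U\subset O$. For $x\in C\cap O$, the exact sequence of the triple $(O,O\setminus\{x\},O\setminus C)$ now gives $K_*(O,O\setminus\{x\})=0$, which is false. □

Suppose that (M) holds. A class $\alpha\in K_*(V|C)$ comes from a compact pair $(P,P')\subset(V,V\setminus C)$. Eventually $P'$ misses $C^\nu$, and the same representative defines a class
$$\alpha^\nu\in K_*(V|C^\nu).$$
Two representatives agree in a larger compact pair, so they eventually give the same $\alpha^\nu$. On a finite-dimensional graded subspace we define $\alpha\mapsto\alpha^\nu$ linearly from a homogeneous basis. Again, any two choices eventually agree.

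**1.2. Lemma.** *The following hold in each of the theories above.*

(a) *Condition* (M) *passes to products, and eventually $(\alpha\times\beta)^\nu=\alpha^\nu\times\beta^\nu$.*

(b) *If $D^\nu,D$ satisfy* (M) *and $F^\nu\to F$, then $C^\nu=(F^\nu)^{-1}(D^\nu)$ and $C=F^{-1}(D)$ satisfy* (M). *Let $V,V'$ be open, with $V$ bounded and $F(\operatorname{cl}V)\subset V'$. For $\alpha\in K_*(V|C)$, eventually $F^\nu_*(\alpha^\nu)=(F_*\alpha)^\nu$ in $K_*(V'|D^\nu)$.*

**Proof.** (a) A compact set missing $C\times D$ is covered by finitely many compact products $B\times B'$ in which $B$ misses $C$ or $B'$ misses $D$. The formula is the naturality of the cross product.

(b) If a compact set $P'$ misses $C$, some compact neighborhood of $F(P')$ misses $D$. Eventually it misses $D^\nu$ and contains all the segments $[F(u),F^\nu(u)]$ with $u\in P'$. This proves (M). Also, eventually all such segments with $u\in V$ lie in $V'$. On a compact pair carrying $\alpha$, the maps $F$ and $F^\nu$ are therefore eventually homotopic as maps into $(V',V'\setminus D^\nu)$. □

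## 2. HOMOLOGICAL CONVERGENCE

In this section and the next, $K$ is a field theory unless stated otherwise. We keep (M) and strengthen (H): a small relative cycle that cannot be freed from $C$ must eventually be impossible to free from $C^\nu$.

**2.1. Definition.** *The sets $C^\nu$ $K$-converge to $C$, written $C^\nu\xrightarrow{K}C$, if* (M) *holds and every open neighborhood $W$ of a point $x\in C$ contains an open neighborhood $V$ of $x$ with the following property. For each finite-dimensional graded subspace $\Lambda\subset K_*(V|C)$, eventually*
$$\alpha\in\Lambda,\quad\alpha^\nu=0\quad\Longrightarrow\quad\alpha_W=0.\tag{2–1}$$

The property passes to smaller $V$. Outer approximations give a first example. If $C^\nu\supset C$ and (M) holds, then $\alpha^\nu$ maps back to $\alpha$, so $C^\nu\xrightarrow{K}C$.

**2.2. Proposition.** *If $C^\nu\xrightarrow{K}C$, then $C^\nu\to C$.*

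**Proof.** Let the open set $O$ meet $C$. Take $x,W$ from 1.1 and $V$ from 2.1. Some $\alpha\in K_*(V|C)$ has $\alpha_W\ne0$. Eventually $\alpha^\nu\neq0$, and then $C^\nu$ meets $V\subset O$. □

**2.3. Definition.** *Let $F:\mathbb R^n\to\mathbb R^m$ be continuous and $C=F^{-1}(D)$. Then $F$ is $K$-transversal to $D$ if, for every $x\in C$ and open $W\ni x$, there are open sets $V_0$ and $W'$, with $x\in V_0\subset W$ and $F(V_0)\subset W'$, such that every $\alpha$ in the kernel of $F_*:K_*(V_0|C)\to K_*(W'|D)$ has $\alpha_W=0$.*

**2.4. Theorem.**

(a) *If $C_1^\nu\xrightarrow{K}C_1$ and $C_2^\nu\xrightarrow{K}C_2$, then $C_1^\nu\times C_2^\nu\xrightarrow{K}C_1\times C_2$.*

(b) *If $D^\nu\xrightarrow{K}D$, $F^\nu\to F$, and $F$ is $K$-transversal to $D$, then $(F^\nu)^{-1}(D^\nu)\xrightarrow{K}F^{-1}(D)$.*

**Proof.** Condition (M) is supplied by 1.2.

(a) We may suppose $W=W_1\times W_2$. Take $V=V_1\times V_2$, with $V_j$ given by 2.1. By the Künneth isomorphism, $\Lambda$ lies in $\Lambda_1\otimes\Lambda_2$ for some finite-dimensional $\Lambda_j\subset K_*(V_j|C_j)$. On this space, $\alpha\mapsto\alpha^\nu$ is eventually the tensor product of the corresponding maps on the factors (1.2(a)). If these have kernels $Z_1^\nu$ and $Z_2^\nu$, its kernel is $Z_1^\nu\otimes\Lambda_2+\Lambda_1\otimes Z_2^\nu$. By (2–1), this eventually maps to zero in $K_*(W|C_1\times C_2)$.

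(b) Given $x$ and $W$, take $V_0,W'$ from 2.3, and then $V'\subset W'$ from 2.1 at $F(x)$. Choose a bounded open neighborhood $V\subset V_0$ of $x$ with $F(\operatorname{cl}V)\subset V'$. Apply 1.2(b) to a basis of $\Lambda$, and (2–1) to $F_*\Lambda$. Eventually, for all $\alpha\in\Lambda$,
$$\alpha^\nu=0\ \Longrightarrow\ (F_*\alpha)^\nu=0\ \Longrightarrow\ (F_*\alpha)_{W'}=0\ \Longrightarrow\ \alpha_W=0.\qquad\square$$

Intersections are covered too, since $C_1\cap C_2$ is the inverse image of $C_1\times C_2$ under $u\mapsto(u,u)$. Transversality can often be checked without homology, from the stability of the system $F(u)+w\in D$ under changes in $w$.

**2.5. Proposition.** *Let $F$ be continuous. Suppose that for each $x\in F^{-1}(D)$ there is a continuous map $\theta$, from a neighborhood of $(x,0)$ into $\mathbb R^n$, such that $\theta(u,0)=u$ and*
$$F(\theta(u,w))\in D\ \Longrightarrow\ F(u)+w\in D.$$
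*Then $F$ is $K$-transversal to $D$ for every $K$. If $F$ and $D$ are semialgebraic, this applies to $F+w_0$ for all $w_0$ outside a semialgebraic set of dimension less than $m$.*

**Proof.** Let $C=F^{-1}(D)$ and $r(u,y)=\theta(u,y-F(u))$. Then $r(u,F(u))=u$, and $r(u,y)\notin C$ when $y\notin D$. Choose an open ball $V_0\subset W$ about $x$ and an open set $W'\supset F(V_0)$ with $r(V_0\times W')\subset W$. The maps
$$u\mapsto r\big((1-t)u+tx,\,F(u)\big),\qquad 0\le t\le1,$$
take $(V_0,V_0\setminus C)$ into $(W,W\setminus C)$. They join the inclusion to $r(x,\cdot)\circ F$, which gives 2.3.

For the last assertion, apply Hardt's triviality theorem [3, Theorem 9.3.2] to the projection $(u,w)\mapsto w$ and the subset $\{(u,w)\mid F(u)+w\in D\}$. A trivialization over a neighborhood of $w_0$, normalized to be the identity over $w_0$, provides $\theta$. □

## 3. AMENABLE LIMITS

A closed set $D$ is *amenable* [16, 10.23] if near each $x\in D$ it coincides with $G^{-1}(Q)$, where $G$ is $C^1$, $Q$ is closed and convex, and $\nabla G(x)^*$ annihilates no nonzero vector of the normal cone $N_Q(G(x))$. Then $N_D(x)=\nabla G(x)^*N_Q(G(x))$ [16, 6.14]. Examples are convex sets, closed $C^1$ submanifolds, and smooth constraint systems satisfying the Mangasarian–Fromovitz condition.

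A $C^1$ map $F$ is *qualified* for $D$ if, whenever $F(u)\in D$, the map $\nabla F(u)^*$ annihilates no nonzero vector of $N_D(F(u))$. Then $F^{-1}(D)$ is amenable, being represented by $G\circ F$. Products of amenable sets are amenable. We call $x\in D$ *flat* if $N_D(x)$ is a subspace.

**3.1. Lemma.** *Let $D\subset\mathbb R^n$ be amenable and $x\in D$.*

(a) *If $x$ is flat and $c=\dim N_D(x)$, there are local $C^1$ coordinates $(a,b)\in\mathbb R^c\times\mathbb R^{n-c}$, centered at $x$, in which $D=\{a=0\}$.*

(b) *If $x$ is not flat, it is a limit of flat points, and it has arbitrarily small open neighborhoods $V$ with $K_*(V|D)=0$.*

(c) *If $F$ is qualified for $D$, a point $u\in F^{-1}(D)$ is flat if and only if $F(u)$ is.*

**Proof.** We may suppose $G(x)=0$. If $y,y'\in N_Q(0)$ have opposite images under $\nabla G(x)^*$, then $y+y'=0$. Hence $x$ is flat exactly when $N_Q(0)$ is a subspace, that is, when $0\in\operatorname{ri}Q$. This gives (c).

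Let $L$ be the span of $Q$. Since $L^\perp\subset N_Q(0)$, the component of $G$ in $L^\perp$ is a submersion at $x$. Take it as the coordinate $a$. Then $D$ is locally $\{0\}\times D_0$, where $D_0=g^{-1}(Q)$ and $g(b)=G(0,b)\in L$. If $0\in\operatorname{ri}Q$, we obtain (a).

Otherwise, the cone $N_Q(0)\cap L$ is pointed and nonzero. Suppose that one of its vectors $y$ has $\nabla g(0)^*y=0$. Then $\nabla G(x)^*(y-y')=0$ for some $y'\in L^\perp$, so $y=y'=0$. It follows that $N_{D_0}(0)=\nabla g(0)^*(N_Q(0)\cap L)$ is pointed and nonzero. By [16, 9.42], $D_0$ is locally the epigraph of a Lipschitz function, with $0$ on its graph. Its interior points give flat points of $D$. Moreover, a local homeomorphism takes $D$ to $\{a=0,\ b_1\ge0\}$. The complement of this set in a ball about $0$ is star-shaped, which proves (b). □

Let $x$ be flat, with $c=\dim N_D(x)$. For $i\in\mathbb N$, let $V_i$ be the open cube of center $x$ and half-side $1/i$, and put
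$$\Delta_i=\{u\in x+N_D(x)\mid |u-x|\le\rho/i\},$$
where $\rho\in(0,1)$ is so small that $\Delta_1\cap D=\{x\}$. The *meridian* $\mu_i\in K_c(V_i|D)$ is the class of the disc $(\Delta_i,\partial\Delta_i)$; we disregard its sign. When $c=0$, the disc is $\{x\}$ and its boundary is empty.

We say that $\nu$ *clears* $i$ if $D^\nu$ misses $\Delta_1\setminus\operatorname{ri}\Delta_i$. Under (M), each $i$ is eventually cleared. We then take $\mu_i^\nu$ to be the class of $\Delta_i$ in $K_c(V_i|D^\nu)$. It maps to $\mu_j^\nu$ for every $j\le i$.

Three facts follow from 3.1(a), in any of our theories.

- For a small box $V$ about $x$ in the coordinates $(a,b)$, the module $K_*(V|D)$ is free on the class of a small normal disc.
- A qualified map $F$ takes meridians to meridians, because $a\circ F$ is a local diffeomorphism on a normal disc to $F^{-1}(D)$.
- The meridian of a product is the cross product of the meridians.

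**3.2. Proposition.** *For $D$ amenable, $D^\nu\xrightarrow{K}D$ if and only if* (M) *holds and, at each flat point, there is an $i$ such that eventually $\mu_i^\nu\ne0$.*

**Proof.** By 3.1(b), definition 2.1 asks nothing at the other points. For necessity, take $W$ to be a coordinate box and shrink $V$ to some $V_i$; then $(\mu_i)_W\neq0$. For sufficiency, take a coordinate box $V\subset W\cap V_i$. If $\alpha$ is the generator of $K_*(V|D)$, then $\alpha^\nu$ eventually maps to $\mu_i^\nu\neq0$. □

**3.3. Theorem.** *Let $D,C_1,C_2$ be amenable.*

(a) *If $D^\nu\xrightarrow{K}D$, $F^\nu\to F$, and $F$ is qualified for $D$, then $(F^\nu)^{-1}(D^\nu)\xrightarrow{K}F^{-1}(D)$.*

(b) *If $C_j^\nu\xrightarrow{K}C_j$ for $j=1,2$, then $C_1^\nu\cap C_2^\nu\xrightarrow{K}C_1\cap C_2$, provided that*
$$N_{C_1}(x)\cap-N_{C_2}(x)=\{0\}\quad\text{for all }x\in C_1\cap C_2.\tag{3–1}$$

**Proof.** A qualified map is $K$-transversal. At a flat point it takes generator to generator on coordinate boxes, and at other points 3.1(b) applies. Condition (3–1) says that $u\mapsto(u,u)$ is qualified for $C_1\times C_2$. Now use 2.4. □

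In practice, $K$-convergence can be verified by computing a degree.

**3.4. Proposition.** *Let $K$ be a field theory or integral homology. Assume* (M), *and let $x$ be a flat point near which the amenable set $D$ has dimension $d$. Let $(P,P')$ be a compact pair, $\zeta\in K_d(P,P')$, and $g:(P,P')\to(D,D\setminus\{x\})$ a continuous map taking $\zeta$ to $\kappa$ times the generator. Suppose that $g$ is a uniform limit of continuous maps $g^\nu:P\to D^\nu$. Then, for some $i$, there is eventually a linear map from $K_*(V_i|D^\nu)$ to the coefficient ring taking $\mu_i^\nu$ to $\pm\kappa$.*

**Proof.** Choose $i$ so that $\operatorname{cl}V_i$ misses $g(P')$. Eventually $\delta^\nu(y,u)=y-g^\nu(u)$ defines a map
$$(V_i,V_i\setminus D^\nu)\times(P,P')\to(\mathbb R^n,\mathbb R^n\setminus\{0\}).$$
The required linear map is $\alpha\mapsto\delta^\nu_*(\alpha\times\zeta)$. Indeed, on $(\Delta_i,\partial\Delta_i)\times(P,P')$ the map $\delta^\nu$ is eventually homotopic to $y-g(u)$, and the difference map has degree $\pm1$ on the product of a normal disc with a small disc in $D$ about $x$. □

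The case $\kappa=1$ covers continuous discretizations and deformations of $D$. It also shows that *convergent sequences of convex sets are $K$-convergent for every $K$*. For this, take a $d$-simplex in $D$ with $x$ in its relative interior, approximate its vertices from $D^\nu$, and let $g^\nu$ be affine.

We give two applications to ordinary convergence. As in [15], $C^\infty$ is the horizon cone of $C$. Convergence $C^\nu\to C$ is *paracosmic* if $C^\infty$ contains every subsequential limit of vectors $\lambda^\nu u^\nu$ with $u^\nu\in C^\nu$ and $\lambda^\nu\downarrow0$.

**3.5. Corollary.**

(a) *In* 3.3(b), *suppose that both sequences also converge paracosmically. If $L$ is linear and $\ker L\cap C_1^\infty\cap C_2^\infty=\{0\}$, then $L(C_1^\nu\cap C_2^\nu)\to L(C_1\cap C_2)$.*

(b) *Let $f_j^\nu,f_j$ be proper and lower semicontinuous, with $\operatorname{epi}f_j$ amenable and $\operatorname{epi}f_j^\nu\xrightarrow{K}\operatorname{epi}f_j$ for $j=1,2$. Suppose that $(y,0)\in N_{\operatorname{epi}f_1}(x,a)$ and $(-y,0)\in N_{\operatorname{epi}f_2}(x,b)$ imply $y=0$. Then $f_1^\nu+f_2^\nu$ epi-converges to $f_1+f_2$.*

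**Proof.** (a) The inner limit inclusion follows from 3.3(b). For the outer one, let $u^\nu\in C_1^\nu\cap C_2^\nu$ along a subsequence, with $Lu^\nu$ convergent. The $u^\nu$ are bounded, since otherwise $u^\nu/|u^\nu|$ would cluster in $\ker L\cap C_1^\infty\cap C_2^\infty$. Their cluster points lie in $C_1\cap C_2$.

(b) The lower epi-limit inequalities add. The map $(x,a,b)\mapsto(x,a,x,b)$ is qualified for the product of the epigraphs. So 3.3(a), applied at $(x,f_1(x),f_2(x))$, gives a common recovery sequence wherever both values are finite. □

It matters that the same $K$ is used for both sequences.

**3.6. Example.** In $\mathbb C^2$, with $\varepsilon=1/\nu$, let
$$C_1^\nu=\{(z,w)\mid z^2=\varepsilon^2w\},\qquad C_2^\nu=\{(z,w)\mid |w|=\varepsilon,\ |z|^2w=-\varepsilon z^2\}.$$
These sets converge to the transversal planes $\{z=0\}$ and $\{w=0\}$. The first is parametrized by $t\mapsto(\varepsilon t,t^2)$, whose limit has degree $2$. The second is the image of the Möbius band $C_2^1$ under $(z,w)\mapsto(z,\varepsilon w)$, whose limit has degree $1$ modulo $2$. By 3.4, applied to large compact pieces, the first sequence is $\mathbb Q$-convergent and the second is $\mathbb F_2$-convergent. But $C_1^\nu\cap C_2^\nu=\emptyset$, since a common point would have $|z|^2=-\varepsilon^3$.

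Each $K$-convergence is nevertheless as weak as it can be, in every dimension.

**3.7. Theorem.** *Let $D^\nu\to D$ in the ordinary sense, with $D\subset\mathbb R^n$ amenable. Then $D^\nu\xrightarrow{K}D$ if and only if $D^\nu\cap E^\nu\to D\cap E$ whenever $E^\nu\xrightarrow{K}E$ in $\mathbb R^n$, the set $E$ is amenable, and $D,E$ satisfy* (3–1).

**Proof.** Necessity is 3.3(b). Suppose that $K$-convergence fails at a flat point $x$. By 3.2, there are a subsequence of indices $\nu$ and integers $i=i_\nu\to\infty$ such that $\nu$ clears $i$ and $\mu_i^\nu=0$. By compact supports, the class of $\Delta_i$ already vanishes in $K_c(V_i,P^\nu)$ for some compact $P^\nu$ with $\partial\Delta_i\subset P^\nu\subset V_i\setminus D^\nu$. Put
$$E=\Delta_1,\qquad E^\nu=(\Delta_1\setminus\operatorname{ri}\Delta_i)\cup P^\nu,\qquad Z^\nu=\Delta_1\cup V_i,$$
and let $E^\nu=Z^\nu=E$ off the subsequence. Then $D\cap E=\{x\}$ and (3–1) holds, but $D^\nu\cap E^\nu=\emptyset$ on the subsequence.

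It remains to prove that $E^\nu\xrightarrow{K}E$. Condition (M) is clear. Near any flat point other than $x$, eventually $E^\nu$ contains $E$, and 3.4 applies.

At $x$, note that the class $[E]\in K_c(Z^\nu,\partial E)$ vanishes in $K_c(Z^\nu,E^\nu)$. It therefore comes from some $\zeta^\nu\in K_c(E^\nu,\partial E)$. Fix a cube $V$ about $x$ missing $\partial E$, and a normal disc $\Gamma\subset V$ to $E$ at $x$. Eventually $\partial\Gamma$ misses $Z^\nu$. The difference map $\delta(y,u)=y-u$ then takes both
$$(V,V\setminus E^\nu)\times(E^\nu,\partial E)\quad\text{and}\quad(\Gamma,\partial\Gamma)\times(Z^\nu,\partial E)$$
into $(\mathbb R^n,\mathbb R^n\setminus\{0\})$. By naturality,
$$\delta_*([\Gamma]^\nu\times\zeta^\nu)=\delta_*([\Gamma]\times[E])=\pm1.$$
Hence $[\Gamma]^\nu\ne0$, and 3.2 applies. □

## 4. CALCULI AND SCALES

We now take the conclusions of 2.4(a) and 3.3 as axioms.

**4.1. Definition.** *An approximation is a convergent sequence of closed sets $D^\nu\to D$, in some $\mathbb R^m$, with $D$ amenable. A calculus is a family $\mathcal C$ of approximations such that:*

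(a) *$\mathcal C$ contains the constant sequence $\{0\}\subset\mathbb R$;*

(b) *$\mathcal C$ is closed under products;*

(c) *if $D^\nu\to D$ is in $\mathcal C$, $F^\nu\to F$, and $F$ is qualified for $D$, then $(F^\nu)^{-1}(D^\nu)$ converges to $F^{-1}(D)$, and this approximation is in $\mathcal C$.*

A calculus is in particular closed under intersections satisfying (3–1). The $K$-convergent approximations form a calculus $\mathcal C_K$. For ordinary convergence it is maximal, by 3.7.

From here on we fix a free ultrafilter $\mathcal U$, and "eventually" refers to $\mathcal U$. The remaining maximal calculi measure the divisibility of the integral meridian. Let
$$\Omega=\{(p,s)\mid p\text{ prime},\ s\in\{0,1,2,4,8,\dots\}\},\qquad\sigma(p,s)=(p,2s).$$
For an element $\mu$ of an abelian group $G$ and an integer $k\ge1$, define
$$A_k(\mu)=\{(p,s)\in\Omega\mid\text{some homomorphism }\varphi:G\to\mathbb Z/p^{ks+1}\text{ has }\operatorname{ord}_p\varphi(\mu)\le s/k\}.$$
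Here $\operatorname{ord}_p$ is the $p$-adic valuation, with $\operatorname{ord}_p0=\infty$. Homomorphisms into $\mathbb Z/p^M$ separate the elements of $G/p^MG$. Consequently,
$$(p,s)\in A_k(\mu)\iff p^{\,ks-\lfloor s/k\rfloor}\mu\notin p^{ks+1}G.\tag{4–1}$$

**4.2. Lemma.**

(a) *If $\mu'$ is a homomorphic image of $\mu$, then $A_k(\mu')\subset A_k(\mu)$. The sets $A_k(\mu)$ decrease with $k$, and $\sigma(A_{2k}(\mu))\subset A_k(\mu)$.*

(b) *For elements $\mu,\mu'$ of any two groups, $A_{2k}(\mu)\cap A_{2k}(\mu')\subset A_k(\mu\otimes\mu')$.*

(c) *If $\mu$ has finite order and $k\ge2$, then $A_k(\mu)$ is finite. If it is also empty, the tensor power $\mu^{\otimes 2k^2}$ is zero.*

**Proof.** Parts (a) and (b) follow by composing, reducing and multiplying homomorphisms.

In (c), membership in $A_k(\mu)$ requires that $p^{ks+1-\lfloor s/k\rfloor}$ divide the order of $\mu$. This leaves finitely many candidates $(p,s)$, the same ones in every subgroup containing $\mu$. If $A_k(\mu)=\emptyset$, then by (4–1) it remains empty in a suitable finitely generated subgroup. We may thus suppose that $G$ is finitely generated, and write its torsion part as a sum of cyclic groups of prime power order.

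Let $l=2k^2$ and suppose $\mu^{\otimes l}\ne0$. Then there are $l$ summands $\mathbb Z/p^{m_j}$, with the same $p$ and with repetitions allowed, in which the components of $\mu$ have valuations $a_j$ satisfying $\sum a_j<\min m_j$. The one with the least valuation satisfies $la<m$. If $a=0$, then $(p,0)\in A_k(\mu)$. If $a>0$, take a power of two $s$ with $ka\le s<2ka$. Then $ks+1\le m$, and projecting onto that summand and reducing shows $(p,s)\in A_k(\mu)$. Both cases are contradictions. □

Let $\sigma$ act on $\mathbb N\times\Omega$ through the second factor. The *fibers* of $B\subset\mathbb N\times\Omega$ are the sets $B_\nu=\{\omega\mid(\nu,\omega)\in B\}$. A proper filter $\mathcal F$ on $\mathbb N\times\Omega$ is *invariant* if $B\in\mathcal F$ implies $\sigma^{-1}(B)\in\mathcal F$.

**4.3. Definition.** *A scale is a maximal invariant filter that contains $N\times\Omega$ for every $N\in\mathcal U$, and contains some set whose fibers are all finite.*

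By Zorn's lemma, every invariant filter with these two properties extends to a scale. Two distinct scales have disjoint members, since otherwise they would generate a larger invariant filter. For a scale $\mathcal F$, the invariant filter $\{B\mid\sigma^{-1}(B)\in\mathcal F\}$ contains $\mathcal F$ and so equals it. Hence
$$B\in\mathcal F\ \Longrightarrow\ \sigma(B)\in\mathcal F.\tag{4–2}$$

We shall use the following diagonal principle. Suppose that, for each $i\ge i_0$, a statement about $(\nu,i)$ holds eventually. Let $i^*_\nu$ be the largest $i\le\nu$ such that it holds at $(\nu,i_0),\dots,(\nu,i)$. Then $i_\nu^*\to\infty$, and the statement eventually holds at $(\nu,i_\nu)$ whenever $i_\nu\to\infty$ with $i_\nu\le i^*_\nu$. We say that it holds for *slow* sequences $(i_\nu)$.

At a flat point, call $(i_\nu)$ *admissible* if $i_\nu\to\infty$ and eventually $\nu$ clears $i_\nu$. Under (M), slow sequences are admissible.

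**4.4. Definition.** *For a scale $\mathcal F$, the family $\mathcal C_{\mathcal F}$ consists of the sequences $D^\nu$, with amenable $D$, that satisfy* (M) *and for which the set*
$$\{(\nu,\omega)\mid \nu\text{ clears }i_\nu,\ \omega\in A_k(\mu^\nu_{i_\nu})\}\tag{4–3}$$
*belongs to $\mathcal F$ for every flat point, every admissible $(i_\nu)$ and every $k$. The meridians here are taken in integral homology.*

By 4.2(a), the set (4–3) grows with $(i_\nu)$, apart from indices $\nu$ outside a member of $\mathcal U$. It therefore suffices to test slow sequences. In particular, the choice of $\rho$ is immaterial. The scale generated by the sets $N\times\{(p,0)\}$ gives $\mathbb F_p$-convergence, by 3.2 and the diagonal principle.

**4.5. Proposition.** *Each $\mathcal C_{\mathcal F}$ is a calculus, and it contains every convergent sequence of convex sets.*

**Proof.** A member of $\mathcal F$ eventually has nonempty fibers. So at each flat point, eventually $\mu^\nu_{i_\nu}\ne0$, and $D^\nu$ meets $V_{i_\nu}$. Since flat points are dense in $D$, (H) holds.

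For convex sequences, 3.4 maps the meridian to $1\in\mathbb Z$, and $A_k(1)=\Omega$. This also gives 4.1(a).

The integral cross product is split injective. Hence 4.1(b) follows from 1.2(a) and 4.2(b), applied along slow sequences.

For 4.1(c), let $u$ be a flat point of $F^{-1}(D)$, and let $\lambda$ be an integer exceeding a local Lipschitz constant of $F$ in the maximum norm. By 1.2(b), for each large $i$ the map $F^\nu$ eventually takes $\mu^\nu_{\lambda i}$ at $u$ to $\mu_i^\nu$ at $F(u)$. The same then holds for slow $(i_\nu)$. We can choose $(\lambda i_\nu)$ eventually below any given admissible sequence at $u$, so 4.2(a) finishes the proof. □

## 5. THE MAXIMAL CALCULI

We first extract a topological consequence from the axioms.

**5.1. Lemma.** *Let $\mathcal C$ be a calculus, either ordinary or along $\mathcal U$. At each flat point of each member there is an $i$ such that the meridian $\mu_i^\nu\in\pi^s_c(V_i|D^\nu)$ is eventually nonzero.*

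**Proof.** Otherwise, $\mathcal U$ being an ultrafilter, $\mu_i^\nu$ is eventually zero for every $i$. Multiply the approximation by $\{0\}\subset\mathbb R^l$, with $l=c+3$. Up to homotopy, this replaces the inclusion $\partial\Delta_i\to V_i\setminus D^\nu$ by its join with $S^{l-1}$. That join is the $(l-1)$-fold suspension of a map representing $\mu_i^\nu$. Its source has dimension $c+l-1\le 2(l-2)$ and its target is $(l-2)$-connected. By Freudenthal's theorem it is null-homotopic.

After renaming, we have a member of $\mathcal C$ with $c\geq1$ such that, for each $i$, the sphere $\partial\Delta_i$ is eventually null-homotopic in $V_i\setminus D^\nu$. The same holds along a slow admissible sequence $(i_\nu)$.

Let $F$ be a diffeomorphism of $\mathbb R^c$ onto $\operatorname{ri}\Delta_1$ with $F(0)=x$. It is qualified for $D$, and $F^{-1}(D)=\{0\}$. Define $F^\nu$ by replacing $F$ on $F^{-1}(\Delta_{i_\nu})$ with a null-homotopy, and put $F^\nu=F$ for the remaining indices. Then $|F^\nu-F|\le\operatorname{diam}V_{i_\nu}\to0$, while eventually $(F^\nu)^{-1}(D^\nu)=\emptyset$. This contradicts 4.1(c). If $\mathcal C$ is an ordinary calculus, make the replacement only on a subsequence along which $i_\nu\to\infty$ in the ordinary sense. □

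Write $\mathbb S$ for the sphere spectrum. We use two results of Hopkins and Smith [7, Theorems 3(iii) and 9]; see also [14].

(N) *If a map $f$ from $\mathbb S$ to a $p$-local spectrum induces zero in homology with coefficients $\mathbb Q$ and $\mathbb F_p$ and in every $K(p,h)$, then some smash power of $f$ is null.*

(P) *For each $p$ and $1\le h<\infty$, there are a finite spectrum $Y$ with finite $p$-primary homology and a map $\psi:\Sigma^dY\to Y$, with $d>0$, that induces an isomorphism on $K(p,h)_*Y\neq0$ and zero on $K(p,h')_*Y$ for $h'\ne h$.*

To handle sequences we need an exponent in (N) that is independent of $\nu$. Bounded dimension provides one, if ordinary homology is taken with integer coefficients. Let $T_1,T_2,\dots$ enumerate integral homology and all the $K(p,h)$.

**5.2. Lemma.** *For each $j$, let $f_j^\nu:\mathbb S\to X_j^\nu$, $\nu\in N_j$, be maps inducing zero in $T_j$. Suppose that the cells of $X_j^\nu$ have dimensions in a range $[-d_j,d_j]$ independent of $\nu$. Then there are $l$ and $e$ such that $(f_1^\nu\wedge\dots\wedge f_l^\nu)^{\wedge e}$ is null for all $\nu\in N_1\cap\dots\cap N_l$.*

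**Proof.** Let $f_j:\mathbb S\to X_j:=\prod_\nu X_j^\nu$ have components $f_j^\nu$. We claim that $f_j$ induces zero in $T_j$.

If $R$ is a connective spectrum with finitely many cells in each dimension, then
$$R_*(X_j)=\prod\nolimits_\nu R_*(X_j^\nu).$$
Indeed, this is true for finite $R$, and the uniform lower bound on the cells allows $R$ to be replaced, in each degree, by a finite skeleton. The claim follows for integral homology.

For $T_j=K(p,h)$, take $R$ to be its connective version, with coefficients $\mathbb F_p[v]$, so that $T_j=R[v^{-1}]$. The cofiber of multiplication by $v$ represents homology modulo $p$. Its exact sequence shows that $v$ acts injectively on $R_q(X_j^\nu)$ for $q\ge d_j$. The class of $f_j^\nu$ in $R_0(X_j^\nu)$ is killed by some power of $v$, and therefore by $v^{d_j}$. So is the class of $f_j$, which proves the claim.

Let $X$ be the homotopy colimit of the spectra $X_1\wedge\dots\wedge X_l$ under the maps $1\wedge f_{l+1}$. The induced map $f:\mathbb S\to X$ factors through each $f_j$, so it vanishes in every field theory. By (N), the element defined by the powers of $f$ in $\operatorname{colim}_e\pi_0(X^{\wedge e})$ vanishes after localization at each prime. It is therefore zero. Since $\pi_0$ commutes with these colimits, some $(f_1\wedge\dots\wedge f_l)^{\wedge e}$ is null. Now project onto the factors of index $\nu$. □

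**5.3. Proposition.** *Every calculus $\mathcal C$, ordinary or along $\mathcal U$, is contained in one of the calculi $\mathcal C_{\mathbb Q}$, $\mathcal C_{K(p,h)}$, $\mathcal C_{\mathcal F}$ along $\mathcal U$.*

**Proof.** Suppose that $\mathcal C$ is contained neither in $\mathcal C_{\mathbb Q}$ nor in any $\mathcal C_{K(p,h)}$. We first prove:

(∗) At each flat point of each member, there is an $i$ such that the integral meridian $\mu_i^\nu$ is eventually nonzero.

If (∗) fails, then for every $j$ there are a member and a flat point whose $T_j$-meridians $\mu_i^\nu$ vanish eventually for each $i$. Choose a slow admissible sequence, depending on $j$, along which they vanish for all $\nu$ in some $N_j\in\mathcal U$. The corresponding stable meridians are maps $f_j^\nu:\mathbb S\to X_j^\nu$, where $X_j^\nu$ is the mapping cone of $V_{i_\nu}\setminus D^\nu\to V_{i_\nu}$, desuspended $c$ times. Open subsets of $\mathbb R^n$ can be triangulated in dimension $n$, so 5.2 applies and gives $l,e$.

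Form the product of the first $l$ members, each taken $e$ times. For every fixed $i$, its stable meridian $\mu_i^\nu$ is eventually the cross product of those of the factors (1.2(a)). It is thus an image of $(f_1^\nu\wedge\dots\wedge f_l^\nu)^{\wedge e}=0$. This contradicts 5.1 and proves (∗).

Since $\mathcal C\not\subset\mathcal C_{\mathbb Q}$, some member has a flat point and an admissible sequence along which the integral meridian eventually has finite order. Call these the torsion data.

Consider all the sets (4–3) arising from members of $\mathcal C$, together with the sets $N\times\Omega$ for $N\in\mathcal U$. We claim that they have the finite intersection property. Take finitely many sets (4–3), including one from the torsion data, and let $k\ge2$ exceed their parameters $k$. Form the product of the corresponding members, and let $\mu^\nu$ be its meridian along a slow sequence.

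Eventually $\mu^\nu$ is a cross product, and so is a homomorphic image of each of the meridians defining the given sets. Hence it has finite order, and $A_k(\mu^\nu)$ lies in the fiber of their intersection. If that intersection missed some $N\times\Omega$, then 4.2(c) would give $(\mu^\nu)^{\otimes2k^2}=0$ eventually. The $2k^2$-th Cartesian power of the product would then violate (∗). This proves the claim.

The filter generated by these sets is invariant by 4.2(a). It contains a set with finite fibers, by 4.2(c) and the torsion data. It therefore extends to a scale $\mathcal F$, and $\mathcal C\subset\mathcal C_{\mathcal F}$. □

To separate these calculi, we construct approximations with prescribed meridians.

**5.4. Lemma.** *Let $c\ge1$, and let $g_\nu:S^{c-1}\to Y_\nu$ be maps into finite complexes of bounded dimension. There is an ordinary approximation with the following properties along every free ultrafilter.*

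(a) *It belongs to $\mathcal C_K$ if and only if the class of $g_\nu$ in $\widetilde K_{c-1}(Y_\nu)$ is eventually nonzero.*

(b) *It belongs to $\mathcal C_{\mathcal F}$ if and only if $\{(\nu,\omega)\mid\omega\in A_k([g_\nu])\}\in\mathcal F$ for all $k$, where $[g_\nu]\in\widetilde H_{c-1}(Y_\nu)$.*

**Proof.** Realize all the $Y_\nu$, up to homotopy, as polyhedra in the cube $[-1,1]^q$ for a single $q$. In $\mathbb R^n=\mathbb R^c\times\mathbb R^q\times\mathbb R$, with coordinates $(a,y,t)$, consider the mapping cylinder
$$P_\nu=\{((1-t)u,\ tg_\nu(u),\ t)\mid |u|=1,\ 0\le t\le1\}\ \cup\ (\{0\}\times Y_\nu\times\{1\}).$$
Define $r:P_\nu\cup\{|a|\ge1\}\to Y_\nu$ to be $g_\nu(a/|a|)$ where $a\ne0$, and $y$ where $a=0$. It is continuous, since it equals $y/t$ on $P_\nu\cap\{t>0\}$. As $Y_\nu$ is an absolute neighborhood retract, $r$ extends to the open set
$$O_\nu=\{|a|>1\}\cup\{z\mid d(z,P_\nu)<\varepsilon_\nu\}$$
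for some $\varepsilon_\nu\in(0,1)$. Put $D^\nu=(3\nu)^{-1}(\mathbb R^n\setminus O_\nu)$ and $D=\{a=0\}$.

The set $D^\nu$ lies in $\{|a|\le1/(3\nu)\}$, and it contains $D$ outside a cube shrinking to $0$. Thus $D^\nu\to D$, and 3.4 applies with $\kappa=1$ at all points other than $0$.

At $0$, take $\rho=1/2$ and $i\le\nu$. The rescaled map $r$ sends $V_i\setminus D^\nu$ to $Y_\nu$ and restricts to $g_\nu$ on $\partial\Delta_i$. Conversely, the rescaled copy of $Y_\nu$ lies in $V_i\setminus D^\nu$, where $g_\nu$ is homotopic to $\partial\Delta_i$ along the cylinder and then radially. So the meridian and the class of $g_\nu$ are homomorphic images of one another. Apply 3.2 and 4.2(a). □

The lemma applies to any stable map from a sphere to a finite spectrum, after suspension. It also applies to any sequence of elements of finitely generated abelian groups $G_\nu$. For this, take $c=3$ and three-dimensional Moore complexes with $\pi_2=H_2=G_\nu$.

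**5.5. Proposition.** *There is no inclusion between two calculi with different labels in the list $\mathcal C_{\mathbb Q}$, $\mathcal C_{K(p,h)}$, $\mathcal C_{\mathcal F}$.*

**Proof.** Take $Y,\psi$ from (P), and let $Y^\vee$ be the dual of $Y$. Replacing $\psi$ by an iterate, we may suppose that $d$ exceeds the absolute value of the dimension of every cell of $Y\wedge Y^\vee$. The map $\psi$ has two adjoints,
$$g:\Sigma^d\mathbb S\to Y\wedge Y^\vee,\qquad g':\Sigma^dY\wedge Y^\vee\to\mathbb S.$$
By the Künneth isomorphism, each is nonzero in a field theory exactly when $\psi$ is.

The map $g$ is zero in integral homology, for reasons of dimension, and $K(p,h)$ is the only Morava theory that detects it. By 5.4, it gives a member of $\mathcal C_{K(p,h)}$ lying in no other calculus of the list.

The map from $\mathbb S$ to the cofiber of $g'$ is zero in $K(p,h)$, because $g'$ is surjective in that theory. Its integral class generates $H_0\cong\mathbb Z$. It gives a member of $\mathcal C_{\mathbb Q}$ and of every $\mathcal C_{\mathcal F}$ that is not in $\mathcal C_{K(p,h)}$.

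Next, let $B\in\mathcal F$ have finite fibers. Choose integers $m_\nu\ne0$ with $\operatorname{ord}_pm_\nu>s$ for all $(p,s)\in B_\nu$. Then $A_1(m_\nu)$ misses $B_\nu$. So the elements $m_\nu\in\mathbb Z$ give a member of $\mathcal C_{\mathbb Q}$ outside $\mathcal C_{\mathcal F}$.

Finally, define a finite group $G_\nu$ and an element $\gamma_\nu\in G_\nu$ by taking the direct sum of

- $\mathbb Z/p$ with the element $1$, for each $(p,0)\in B_\nu$;
- $\mathbb Z/p^{s_2+1}$ with the element $p^{s_1}$, for each run $\{(p,s_1),(p,2s_1),\dots,(p,s_2)\}\subset B_\nu$ with $s_1\ge1$.

For $k=2^j$, the set
$$\sigma^j\big(B\cap\sigma^{-1}(B)\cap\dots\cap\sigma^{-2j}(B)\big)$$
belongs to $\mathcal F$, by (4–2). Each $(p,s)$ in its fiber over $\nu$ lies in $A_k(\gamma_\nu)$. To see this, project onto the summand $\mathbb Z/p$ if $s=0$, and onto the summand of the run from $s/k$ to $ks$ if $s>0$. Thus the $\gamma_\nu$ give a member of $\mathcal C_{\mathcal F}$. It lies outside $\mathcal C_{\mathbb Q}$, since the groups are finite.

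We also have $A_2(\gamma_\nu)\subset B_\nu$. Indeed, if $(p,s)\in A_2(\gamma_\nu)$, some summand $\mathbb Z/p^m$ with element $p^a$ must satisfy
$$a\le s/2,\qquad a+2s+1-m\le s/2.$$
For a summand of the first kind this forces $s=0$, and for one of the second kind it forces $s_1\le s\le s_2$. Given a scale $\mathcal F'\ne\mathcal F$, we can choose $B$ disjoint from a member of $\mathcal F'$. The approximation then lies outside $\mathcal C_{\mathcal F'}$. □

The classification now follows.

**5.6. Theorem.** *Consider sequences of arbitrary closed sets with amenable limits.*

(a) *Along a free ultrafilter, the maximal calculi are exactly*
$$\mathcal C_{\mathbb Q},\qquad\mathcal C_{K(p,h)}\quad(p\text{ prime},\ 1\le h<\infty),\qquad\mathcal C_{\mathcal F}\quad(\mathcal F\text{ a scale}).$$
*They are pairwise distinct, each contains all convergent sequences of convex sets, and every calculus is contained in one of them.*

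(b) *A family of ordinary approximations is contained in an ordinary calculus if and only if, along each free ultrafilter, it is contained in one of the calculi in* (a).

**Proof.** The listed families are calculi containing the convex sequences, by 2.4, 3.3, 3.4 and 4.5. The rest of (a) follows from 5.3 and 5.5. Necessity in (b) is also part of 5.3.

For sufficiency, choose along each free ultrafilter a listed calculus containing the family, and intersect all of these. Members of the intersection converge to their given limits along every free ultrafilter, hence in the ordinary sense. The axioms 4.1 pass to the intersection, since ordinary convergence $F^\nu\to F$ implies convergence along every free ultrafilter. □

The scales cannot be replaced by field theories, even if the theory is allowed to vary with $\nu$.

**5.7. Corollary.** *There is an ordinary approximation that belongs to an ordinary calculus, but is not $K$-convergent for any field theory $K$ along any free ultrafilter.*

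**Proof.** Apply 5.4 to the elements $2^\nu\in\mathbb Z/2^{\nu^2}$. Each $g_\nu$ is divisible by $2$, so it vanishes in the field theories of characteristic $2$. In the other field theories, the Moore complex has zero reduced homology. Thus no field theory detects any $g_\nu$.

On the other hand, consider the subsets
$$B^k=\{(\nu,(2,s))\mid k\nu\le s,\ ks<\nu^2\}$$
of $\mathbb N\times\Omega$. They decrease with $k$ and satisfy $\sigma(B^{2k})\subset B^k$. Their fibers are finite, are nonempty for $\nu>2k^2$, and lie in $A_k([g_\nu])$. Along any free ultrafilter these sets therefore belong to a common scale $\mathcal F$, and the approximation lies in $\mathcal C_{\mathcal F}$. Now apply 5.6(b). □

## REFERENCES

[1] P. Alexandroff, Dimensionstheorie, *Math. Ann.* 106 (1932), 161–238.

[2] P. Balmer, Nilpotence theorems via homological residue fields, *Tunisian J. Math.* 2 (2020), 359–378.

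[3] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[4] G. Choquet, Convergences, *Ann. Univ. Grenoble* 23 (1947–48), 57–112.

[5] E. Devinatz, M. Hopkins and J. Smith, Nilpotence and stable homotopy theory I, *Ann. of Math.* 128 (1988), 207–241.

[6] A. Dranishnikov, D. Repovš and E. Shchepin, On intersections of compacta of complementary dimensions in Euclidean space, *Topology Appl.* 38 (1991), 237–253.

[7] M. Hopkins and J. Smith, Nilpotence and stable homotopy theory II, *Ann. of Math.* 148 (1998), 1–49.

[8] G. E. Ivanov, Continuity and selections of the intersection operator applied to nonconvex sets, *J. Convex Anal.* 22 (2015), 939–962.

[9] L. McLinden and R. Bergstrom, Preservation of convergence of convex sets and functions in finite dimensions, *Trans. Amer. Math. Soc.* 268 (1981), 127–142.

[10] J.-F. Mertens, Stable equilibria: a reformulation, Part I, *Math. Oper. Res.* 14 (1989), 575–625.

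[11] U. Mosco, Convergence of convex sets and of solutions of variational inequalities, *Adv. Math.* 3 (1969), 510–585.

[12] J.-P. Penot, Preservation of persistence and stability under intersections and operations, Parts 1 and 2, *J. Optim. Theory Appl.* 79 (1993).

[13] L. Pontryagin, Sur une hypothèse fondamentale de la théorie de la dimension, *C. R. Acad. Sci. Paris* 190 (1930), 1105–1107.

[14] D. Ravenel, *Nilpotence and Periodicity in Stable Homotopy Theory*, Princeton University Press, 1992.

[15] R. T. Rockafellar and R. J-B Wets, Cosmic convergence, 1991, version of February 18, 2007.

[16] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.

[17] J. O. Royset, Stability and error analysis for optimization and generalized equations, *SIAM J. Optim.* 30 (2020), 752–780.
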